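# Errors-in-Variables Regression on Redundant Lags: Sharp Logarithmic Exponents for Episodic Mixing Processes

Claude

*Autonomous unpublished manuscript*

**Abstract**

With normal errors in the covariates, the known rates for estimating a regression function of smoothness $s$ are logarithmic, and their exponent does not depend on the number $p$ of lags. We determine how large the exponent can become when the lags are redundant. The covariate is a bounded, geometrically mixing series built from independent episodes of length $p$, which lie on a smooth manifold of dimension $d<p$. The loss is $L_2$ on the manifold. The errors are super smooth of order greater than one and have a finite moment of some positive order. On a manifold of Gevrey order $\sigma$, no estimator converges faster than
$$\max\{(\log n)^{-s\sigma},\ (\log\log n/\log n)^{sp/d}\}.$$
When $d$ divides $p$, we construct for every $\sigma$ a manifold on which this rate is attained. For every $d<p$, the supremum of the attainable exponents over smooth manifolds is $sp/d$, whereas analytic manifolds allow at most $s$.

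*AMS Subject Classification.* Primary 62G08. Secondary 62C20, 41A10.

*Key words and phrases.* Deconvolution, errors-in-variables, Gevrey classes, Jackson's theorem, minimax rates, mixing processes.

## 1 Introduction

A response often depends on the recent history of a covariate that cannot be measured exactly. Suppose that we observe $(X_j,Y_j)_{j=1}^n$, where $X_j=X_j^\circ+\varepsilon_j$. The process $\{X_j^\circ,Y_j\}$ is stationary. The errors are i.i.d., independent of that process, with known characteristic function $\tilde\phi_\varepsilon$. Write $\boldsymbol X_j^\circ=(X^\circ_{j+1},\dots,X^\circ_{j+p})$, and define $\boldsymbol X_j$ likewise. The target is
$$m(x;p)=E(Y_p\mid \boldsymbol X_0^\circ=x).$$
Any transformation of the response is absorbed into $Y$.

Fan and Masry (1992) proved asymptotic normality of the deconvolution kernel estimator of $m$ for mixing processes, assuming that $\boldsymbol X_0^\circ$ has a density. For errors that are super smooth of order $\beta$, the bandwidth restriction in their Theorem 3.2 generally leaves a bias of order at least $(\log n)^{-2/\beta}$. The number of lags affects only the constant. For univariate i.i.d. data and smoothness $s$, Fan and Truong (1993) showed that $(\log n)^{-s/\beta}$ is optimal when the covariate may be unbounded. Boundedness helps: Meister (2007) used only low frequencies to deconvolve a compactly supported density at the rate $(\log\log n/\log n)^s$.

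Past vectors need not have a density, since $p$ consecutive values may be governed by $d<p$ parameters. Without measurement error, the rate is then that of a $d$-dimensional problem, and the other lags do not affect it; see Bickel and Li (2007) and Kpotufe (2011). With normal errors, Genovese, Perone-Pacifico, Verdinelli and Wasserman (2012) obtained logarithmic bounds for recovering the manifold itself. These results suggest that the exponent $s$ cannot be exceeded under normal errors. For the processes defined below, and errors satisfying Condition 2.1, we prove the following.

- Redundant lags can multiply the exponent by any factor below $p/d$, and by no factor above it.
- On a manifold of Gevrey order $\sigma$ the factor is also at most $\sigma$. When $d$ divides $p$, we find the best rate for each $\sigma$ up to a constant.
- For a generic smooth graph, in the sense of Baire, the factor oscillates between $1$ and $p/d$ as $n$ grows.

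The lower bounds rest on a dimension count that is known in pluripotential theory. Diederich and Fornæss (1982) found a smooth curve that is not pluripolar. Coman, Levenberg and Poletsky (2005) excluded this for curves of small Gevrey order, and Eroshkin (2007) bounded the entropy of holomorphic functions restricted to a Gevrey manifold. Our Lemma 2.2 is a version of his estimate.

Such counts give no upper bound on the risk, because a large space of polynomials need not approximate smooth functions well. Our main step is to construct smooth manifolds on which polynomials of degree $k$, with controlled coefficients, approximate every function of smoothness $s$ to within $O(k^{-sp/d})$ when $d$ divides $p$. Jackson's theorem gives only $O(k^{-s})$.

We now describe the covariate process. Let $I=[0,1]^d$. A *design* is a $C^\infty$ embedding $w:I\to[0,1]^p$. It has *Gevrey order* $\sigma\in[1,\infty)$ if, for some $C_0\ge1$,
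$$\sup_I|\partial^k w|\le C_0^{|k|+1}(k!)^\sigma\quad\text{for all multi-indices }k.$$
Order $1$ means analytic. By convention, every design has order $\infty$.

Let $Z_j=(S_j,U_j)$ be the following stationary Markov chain on $\{0,\dots,p\}\times I$. From $0$, the phase $S$ moves to $0$ or $1$ with equal probabilities. It then runs through $1,2,\dots,p$ and returns to $0$. The variable $U$ is drawn afresh, uniformly on $I$, whenever the new phase is $0$ or $1$, and is otherwise unchanged. Set
$$X_j^\circ=-1\ \text{ if }S_j=0,\qquad X_j^\circ=w_{S_j}(U_j)\ \text{ otherwise}.\tag{1.1}$$
Thus the series consists of independent episodes $w(U)$ separated by periods of rest. Doeblin's condition holds, so the chain is geometrically uniformly mixing. The vector $\boldsymbol X_0^\circ$ equals $w(U_p)$ if $S_p=p$, and otherwise has a coordinate equal to $-1$. On the manifold, the regression function is
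$$g(u)=m(w(u);p)=E(Y_p\mid S_p=p,\ U_p=u).$$

Fix $s>0$, $c>0$, $\nu>1$ and $M<\infty$. Let $\mathcal H_s$ be the unit ball of the Hölder space of order $s$ on $I$.

**Condition 1.1.**

i) $\{Z_j,Y_j\}$ is stationary, independent of the errors, and strongly mixing with $\alpha(k)\le Mk^{-c}$.

ii) $E|Y_0|^\nu\le M$ and $g\in\mathcal H_s$.

For $g\in\mathcal H_s$, let $\mathbb P_g$ be the model in which, given $\{Z_j\}$, the $Y_j$ are independent signs with means $g(U_j)1\{S_j=p\}$. Its strong mixing coefficients are those of $\{Z_j\}$. We take $M$ large enough for these models to satisfy Condition 1.1. The minimax risk at $w$ is
$$R_n(w)=\inf_{\hat m}\sup\Big(E\int_I[\hat m(w(u))-m(w(u);p)]^2du\Big)^{1/2}.$$
The supremum is over Condition 1.1, and $\hat m$ may depend on $w$. The rate to be established is
$$r_n(\sigma)=\max\Big\{(\log n)^{-s\sigma},\ \Big(\frac{\log\log n}{\log n}\Big)^{sp/d}\Big\},\tag{1.2}$$
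with the first term omitted when $\sigma=\infty$. Constants $C$ may change from line to line. They may depend on $w$, the error law and the fixed parameters, but not on $n$ or the law of the responses.

All upper bounds use one estimator. It minimizes a deconvolved least squares criterion, an idea used for example by Butucea and Taupin (2008). Choose $t_0\in(0,1]$ with $|\tilde\phi_\varepsilon|\ge1/2$ on $[-t_0,t_0]$, and put
$$\gamma=\frac{\nu-1}{2\nu}\min(c,\tfrac12),\quad K_n=\lceil\log n\rceil,\quad \tau=\frac{t_0}{3K_n},\quad \omega(x)=\prod_{l=1}^p\sin\frac{t_0(1+x_l)}3 .$$
Let $\mathcal T_n$ consist of the real functions $Q(x)=\sum_{|k|_\infty\le K_n}c_ke^{i\tau k\cdot x}$, $k\in\mathbb Z^p$, with $\sum|c_k|\le n^{\gamma/4}$. For a trigonometric polynomial $F$, obtain $F^\sharp$ by dividing the coefficient of $e^{it\cdot x}$ by $\prod_l\tilde\phi_\varepsilon(t_l)$. Let $\hat m_n$ minimize over $\mathcal T_n$
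$$\hat{\mathcal L}(Q)=\frac1{n-p+1}\sum_{j=0}^{n-p}\big[(\omega Q^2)^\sharp(\boldsymbol X_j)-2Y_{j+p}(\omega Q)^\sharp(\boldsymbol X_j)\big].\tag{1.3}$$
This estimator does not use $w$, $d$, $s$ or $\sigma$.

For an algebraic polynomial $P$, the *coefficient sum* is the sum of the absolute values of its coefficients. Let $\ell(P)$ be the positive part of the logarithm of this sum.

**Proposition 1.1.** *Assume Condition 1.1, with any error distribution. For all large $n$, and every real polynomial $P$ on $\mathbb R^p$ with*
$$\ell(P)+\deg(P)\log\log n\le(\gamma/8)\log n,\tag{1.4}$$
*we have*
$$\Big(E\int_I(\hat m_n\circ w-g)^2\Big)^{1/2}\le C\big(\sup_I|P\circ w-g|+n^{-\gamma/8}\big).$$

**Proof.** Since $\omega$ vanishes when a coordinate equals $-1$,
$$\mathcal L(Q)\equiv E\hat{\mathcal L}(Q)=P(S_p=p)\int_I\omega(w)\big[(Q(w)-g)^2-g^2\big]du .$$
Consider the sample mean of $Y_{j+p}e^{it\cdot\boldsymbol X_j}$. Truncate $Y$ at a level $B$, and apply to real and imaginary parts the inequality $|\mathrm{cov}(V,V')|\le4\alpha\|V\|_\infty\|V'\|_\infty$ (Hall and Heyde, 1980, Theorem A.5). With $c'=\min(c,1/2)$, the mean absolute deviation is at most $C(Bn^{-c'/2}+B^{1-\nu})$. This is $O(n^{-\gamma})$ for $B=n^{c'/(2\nu)}$, uniformly in $t$. The same holds without the factor $Y_{j+p}$.

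At most $(6K_n+1)^p$ frequencies occur in (1.3), all in $[-t_0,t_0]^p$. Hence
$$E\sup_{\mathcal T_n}|\hat{\mathcal L}-\mathcal L|\le CK_n^p\,n^{\gamma/2}n^{-\gamma}\le Cn^{-\gamma/4}.$$
On $[0,1]^p$ the weight $\omega$ lies between positive constants. Therefore, for every $Q\in\mathcal T_n$,
$$E\int_I(\hat m_n\circ w-g)^2\le C\sup_I|Q\circ w-g|^2+Cn^{-\gamma/4}.$$

It remains to approximate $P$ by such a $Q$. On $[0,1]^p$ substitute $x_l=\tau^{-1}\arcsin y_l$, where $y_l=\sin\tau x_l$. The Taylor coefficients of $\arcsin$ are nonnegative and sum to $\pi/2$. So $P$ becomes a power series in $y$ whose coefficient sum is, by (1.4), at most
$$e^{\ell(P)}(\pi/2\tau)^{\deg P}\le n^{\gamma/4}.$$
Its terms of degree at most $K_n$ form an element of $\mathcal T_n$. As $|y_l|\le\tau$, the other terms contribute at most $n^{\gamma/4}\tau^{K_n}\le1/n$. □

Section 2 proves the lower bound (1.2). Section 3 constructs designs that attain it and treats generic designs. The construction for the case where $d$ need not divide $p$ is in the Appendix.

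## 2 Lower bounds for super smooth error distributions

### 2.1 Preliminaries

**Condition 2.1.**

i) $|\tilde\phi_\varepsilon(t)|\le C\exp(-|t|^\beta/C)$ for some $\beta>1$.

ii) $E|\varepsilon_0|^{\nu_0}<\infty$ for some $\nu_0>0$.

Normal errors satisfy this condition. Let $h$ be the density of $(\varepsilon_1,\dots,\varepsilon_p)$, and put
$$T=(\log n)^{(1+\beta)/(2\beta)},\qquad B_0=2+2p/\nu_0 .$$
Let $D_n$ be the least number of bounded real measurable functions on $I$ whose complex span approximates every $e^{it\cdot w}$, $|t|_\infty\le T$, uniformly to within $n^{-B_0}$.

**Lemma 2.1.** *Under Condition 2.1, $R_n(w)\ge C^{-1}D_n^{-s/d}$ for large $n$.*

**Proof.** Let $N=\lceil(2D_n)^{1/d}\rceil$. Fix a nonzero smooth $\chi$ supported in the interior of $I$, so small that
$$g(u)=N^{-s}\sum_{k\in\{0,\dots,N-1\}^d}e_k\chi(Nu-k)$$
belongs to $\mathcal H_s$ for all $N$ and all $e_k\in[-1,1]$. Require $g$ to be orthogonal to the $D_n$ spanning functions. The admissible vectors $e$ form a nonempty polytope. At an extreme point, at most $D_n$ coordinates lie in $(-1,1)$, so at least half equal $\pm1$. For this choice, $\|g\|_2\ge C^{-1}N^{-s}$.

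Put $F(x)=\int_Ih(x-w(u))g(u)du$. The integral $\int_I e^{it\cdot w}g$ is bounded by $n^{-B_0}$ for $|t|_\infty\le T$, and by $1$ everywhere. Since $T^\beta/\log n\to\infty$, Fourier inversion gives $\|F\|_\infty\le Cn^{-B_0}$. With $R=n^{2/\nu_0}$,
$$\|F\|_1\le(2R+2)^p\|F\|_\infty+pP(|\varepsilon_0|>R)\le Cn^{-2}.$$

Now compare $\mathbb P_0$ and $\mathbb P_g$, conditionally on all the phases. Distinct episodes and rest times are then independent. The laws of the data differ only through the episodes that end in $\{1,\dots,n\}$. For each such episode, the two joint densities of its $p$ noisy covariates and its last response $y=\pm1$ differ by $yF(x)/2$. The total variation distance between the laws of the data is thus at most $n\|F\|_1/2\to0$. Le Cam's two-point inequality gives $R_n^2(w)\ge(1-o(1))\|g\|_2^2/8$. □

**Lemma 2.2.** *Let $\beta>1$ and let $n$ be large.*

a) *For every design, $D_n\le C(\log n/\log\log n)^p$.*

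b) *For a design of Gevrey order $\sigma<\infty$, $D_n\le C(\log n)^{\sigma d}$.*

**Proof.** a) The first $K$ terms of the exponential series for $e^{it\cdot w}$ are spanned by at most $K^p$ monomials in $w$. The remainder is at most $(epT/K)^K$. As $T$ is a power of $\log n$ with exponent below one, this is at most $n^{-B_0}$ for $K=\lceil C\log n/\log\log n\rceil$ with $C$ large.

b) Let $K=\lceil C_1\log n\rceil$ and $r=(2C_0K^{\sigma-1})^{-1}$. For $|k|\le K$,
$$|\partial^kw|/k!\le C_0(2r)^{-|k|}.$$
Divide $I$ into $\lceil2/r\rceil^d$ equal cubes. On one cube, let $\tilde w$ be the Taylor polynomial of $w$ of degree less than $K$ at the center. Then $|w-\tilde w|\le C2^{-K}$ on the cube. Also $|\tilde w|\le2^dC_0$ on the complex polydisc of radius $r$ with the same center, so $|e^{it\cdot\tilde w}|\le e^{CT}$ there.

The cube lies in the polydisc of radius $r/4$. By Cauchy's estimates, $e^{it\cdot w}$ is therefore within $Ce^{CT}2^{-K}$ of a polynomial of degree less than $K$ on the cube. Since $T=o(\log n)$, this is at most $n^{-B_0}$ for $C_1$ large. The piecewise polynomials used have dimension at most $\lceil2/r\rceil^dK^d\le CK^{\sigma d}$. □

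### 2.2 Main Results

The two lemmas give the following bound for all estimators, including those that know the design.

**Theorem 2.1.** *Assume Condition 2.1, and let the covariates follow (1.1) with a design $w$ of Gevrey order $\sigma\in[1,\infty]$. Then*
$$\liminf_{n\to\infty}R_n(w)/r_n(\sigma)>0 .$$

In particular, an analytic design never permits a rate faster than $(\log n)^{-s}$, however large $p$ is.

## 3 Attainment of the lower bounds

### 3.1 Preliminaries

We use Jackson's theorem in the following form (Timan, 1963). A periodic function on $\mathbb R^d$ with bounded Hölder norm of order $s$ is uniformly within $CN^{-s}$ of a trigonometric polynomial of degree less than $N$ in each variable. The same holds for algebraic polynomials on $I$. We also use the standard fact that a Hölder function on a cube extends, with a bounded increase of norm, to a function supported in any given neighborhood of the cube.

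Two real Banach algebras are needed. The algebra $\mathcal A_\sigma$ consists of the real $2\pi$-periodic functions of one or several variables with
$$\|f\|=\sum_k|\hat f(k)|\exp(|k|_1^{1/\sigma})<\infty.$$
Its elements have Gevrey order $\sigma$, since $\sup|\partial^kf|\le\|f\|\sigma^{\sigma|k|}(|k|!)^\sigma$.

For $\mu>1$, the algebra $\mathcal B_\mu$ consists of the real power series $F=\sum F_kt^k$ in variables $t_0,t_1,\dots$ with
$$\|F\|=\sum_k|F_k|2^{|k|}e^{\langle k\rangle}<\infty,\qquad\langle k\rangle=\sum_j|k_j|\mu^j .$$
Each $t_j$ is one variable or, in the Appendix, a pair of variables. Evaluation at values in $[-2,2]$ is a homomorphism of norm one. Below, bounds on vectors are meant componentwise.

The first lemma perturbs a sequence of functions so that the original sequence can be recovered from the perturbed one. It is a form of the shadowing argument of hyperbolic dynamics.

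**Lemma 3.1.** *Let $1<\mu\le\lambda$, $D\ge1$, $0<\delta_j\le1$ and $L_0=2D\lambda^D+\log(2^{D+1}D)$. For $j\ge0$, let $x_j$ and $y_j=(\eta_j,\theta_j)$ be finite vectors of variables, with $\theta_j$ of the same length as $x_j$. Consider a system*
$$y_j=F_j(x,y),\qquad j\ge0,$$
*in which each component of $F_j$ is a real polynomial of degree at most $D$ in the $x_l,y_l$ with $|l-j|\le D$, and has coefficient sum at most $\exp(-L_0\lambda^j)$.*

*Let $A_j$ have components in $\mathcal A_\sigma$, with $\|A_j\|\le\exp(2\lambda^j)$ and $\sup|A_j|\le1$. Then the system with $x=A$ has a solution in $\mathcal A_\sigma$ with $\|y_j\|\le1$. Moreover, with $a_j=A_j+\delta_j\theta_j$, there are $G_j$ with components in $\mathcal B_\mu$ such that*
$$\|G_j\|\le3\exp(\mu^j),\qquad A_j(v)=G_j(a_0(v),a_1(v),\dots)\ \text{ for all }v.\tag{3.1}$$

**Proof.** Put $\tilde F(x,y)=F((x_j-\delta_j\theta_j)_j,y)$. The coefficient sums of $\tilde F$ are at most $2^D$ times those of $F$.

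Work in any of $\mathcal A_\sigma$, $\mathcal B_\mu$ and $\mathbb R$, and suppose that $\|x_j\|\le\exp(2\lambda^j)$. On the ball $\sup_l\|y_l\|\le1$, each monomial in the $j$th equation has norm at most $\exp(2D\lambda^{j+D})$. Its Lipschitz constant in $y$ is at most $D$ times this bound. By the choice of $L_0$, both $F(x,\cdot)$ and $\tilde F(x,\cdot)$ map the ball into itself with Lipschitz constant at most $1/2$. Each has a unique fixed point there.

Let $y$ be the fixed point of $F(A,\cdot)$ in $\mathcal A_\sigma$, and $\tilde y$ that of $\tilde F(t,\cdot)$ in $\mathcal B_\mu$. For fixed $v$ we have $|a_j(v)|\le2$, and both $y(v)$ and $\tilde y(a(v))$ are real fixed points of $\tilde F(a(v),\cdot)$ in the ball. They therefore coincide. Take $G_j=t_j-\delta_j\tilde\theta_j$. □

**Lemma 3.2.** *Let $F\in\mathcal B_\mu$ with $\|F\|\le\exp(C_1\mu^J)$. There is a polynomial $F^*$, with coefficient sum at most $\|F\|$, such that $|F-F^*|\le\exp(-\mu^J)$ when all variables lie in $[-2,2]$. For every positive sequence $H_j$ with $H_j/\mu^j$ nondecreasing, each monomial $t^k$ of $F^*$ satisfies*
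$$\sum_j|k_j|H_j\le(C_1+1)H_{J+j_0},$$
*where $j_0$ depends only on $C_1$ and $\mu$.*

**Proof.** Keep the finitely many terms with $\langle k\rangle\le(C_1+1)\mu^J$. The others contribute at most $\|F\|\exp(-(C_1+1)\mu^J)$. If $\mu^{j_0}\ge C_1+1$, the retained terms involve only indices $j\le J+j_0$. For these, $H_j\le\mu^jH_{J+j_0}/\mu^{J+j_0}$. □

We come to the main construction.

**Lemma 3.3.** *Let $p=qd$ for an integer $q\ge2$, and let $1\le\sigma<\infty$. There is a design $w$ of Gevrey order $\sigma$ with the following property. For all $g\in\mathcal H_s$ and $N\ge2$, some real polynomial $P$ satisfies*
$$\sup_I|P\circ w-g|\le CN^{-s},\qquad\deg P\le CN^{1/q},\qquad\ell(P)\le C(N^{1/\sigma}+N^{1/q}\log N).$$

**Proof.** Let $\Lambda(x)=4x(1-x)$ be the logistic map and $A_j(v)=\sin^2(2^jv)$, so that $A_{j+1}=\Lambda(A_j)$. Put
$$\lambda=2^{1/\sigma},\qquad\mu=\min(\lambda,2^{1/q}),\qquad\delta_j=\exp(-L\lambda^j),$$
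where $L$ is a large constant. Note that $\|A_j\|\le\exp(2\lambda^j)$ in $\mathcal A_\sigma$. We shall find $a_j$ close to $A_j$ such that
$$a_{j+1}=\Lambda(a_j)+\delta_j^3a_{j+q},\qquad j\ge0.\tag{3.2}$$
The frequency of $a_j$ doubles at each step. When (3.2) is solved for $a_{j+q}$, however, the degree of $a_j$ as a polynomial in $a_0,\dots,a_{q-1}$ doubles only once in $q$ steps.

*Step 1: solution of (3.2).* Write $a_j=A_j+A_{j+1}(1-2A_j)\xi_j$. The identity $4A_{j+1}(1-2A_j)^2=A_{j+2}$ gives
$$a_{j+1}-\Lambda(a_j)=A_{j+2}\big[(1-2A_{j+1})\xi_{j+1}-\xi_j+A_{j+1}\xi_j^2\big].$$
Since $q\ge2$, we also have $a_{j+q}=A_{j+2}B_j$, where
$$B_j=\big[1+4(1-A_{j+q})(1-2A_{j+q})\xi_{j+q}\big]\prod_{l=j+2}^{j+q-1}4(1-A_l).$$
The factor $A_{j+2}$ is common to both expressions. Setting $\xi_j=\delta_j^2\eta_j$ and $a_j=A_j+\delta_j\theta_j$, we see that it suffices to solve
$$\eta_j=(\delta_{j+1}/\delta_j)^2(1-2A_{j+1})\eta_{j+1}+\delta_j^2A_{j+1}\eta_j^2-\delta_jB_j,$$
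$$\theta_j=\delta_jA_{j+1}(1-2A_j)\eta_j .$$
The right sides are polynomials in $(A,\eta)$ of degree at most $q+1$, involving indices from $j$ to $j+q$. Their coefficient sums are at most $C_q\exp(-L(\lambda-1)\lambda^j)$, where $C_q$ depends only on $q$. For large $L$, Lemma 3.1 gives $a_j\in\mathcal A_\sigma$ satisfying (3.1) and (3.2).

*Step 2: the design.* For large $L$ we have $|\xi_j|\le1/4$. Then $|a_j-A_j|\le A_j(1-A_j)$, and so $0\le a_j\le1$. On $[\pi/8,3\pi/8]$, again for large $L$,
$$da_0/dv\ge\sin(\pi/4)-\delta_0\sigma^\sigma>0.$$
Hence, with $v_l=\pi/8+\pi u_l/4$,
$$w(u)=\big(a_0(v_1),\dots,a_{q-1}(v_1),\ \dots,\ a_0(v_d),\dots,a_{q-1}(v_d)\big)$$
is a design of Gevrey order $\sigma$.

*Step 3: degrees and coefficients.* Let $P_0,\dots,P_{q-1}$ be the coordinate functions on $\mathbb R^q$, and define
$$P_{j+q}=\delta_j^{-3}\big(P_{j+1}-\Lambda(P_j)\big).$$
By (3.2), $a_j=P_j(a_0,\dots,a_{q-1})$. By induction, $\deg P_j\le2^{j/q}$. Moreover,
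$$\ell(P_{j+q})\le(3L+3)\lambda^j+\max\{\ell(P_{j+1}),2\ell(P_j)\}.$$
Put $H_j=(3L+3)2^{j/q}\sum_{l=0}^j(\lambda2^{-1/q})^l$. Then
$$\max(H_{j+1},2H_j)\le H_{j+q}-(3L+3)\lambda^{j+q},$$
so induction gives
$$\ell(P_j)\le H_j\le C(\lambda^j+j2^{j/q}).\tag{3.3}$$

*Step 4: approximation of cosines.* We may assume that $N=2^J$. For $0\le k<N$, the function $\cos2kv$ is a polynomial in the variables $1-2A_j=\cos2^{j+1}v$, $j<J$, of degree at most one in each and with coefficient sum at most $3^J$. This follows by induction on $J$ from
$$\cos2(2^J+k)v=2\cos(2^{J+1}v)\cos2kv-\cos2(2^J-k)v,\qquad0<k<2^J.$$
Substituting (3.1), we obtain $\cos2kv=F(a(v))$ with $F\in\mathcal B_\mu$ and
$$\|F\|\le3^J\prod_{j<J}7\exp(\mu^j)\le\exp(C\mu^J).$$
Apply Lemma 3.2, and substitute $P_j$ for $t_j$ in $F^*$. Both $2^{j/q}/\mu^j$ and $H_j/\mu^j$ are nondecreasing. By (3.3), the resulting polynomial on $\mathbb R^q$ has degree at most $CN^{1/q}$ and satisfies $\ell\le C(N^{1/\sigma}+N^{1/q}\log N)$. Its value at $(a_0(v),\dots,a_{q-1}(v))$ is within $\exp(-\mu^J)$ of $\cos2kv$.

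*Step 5: approximation of $g$.* Regard $g$ as a function of $v\in[\pi/8,3\pi/8]^d$. Extend it to a Hölder function that is even and $\pi$-periodic in each variable. By Jackson's theorem and symmetrization, it is within $CN^{-s}$ of a sum
$$\sum_{0\le k_l<N}c_k\prod_{l=1}^d\cos2k_lv_l,\qquad|c_k|\le C.$$
Replace each cosine by its polynomial from Step 4. The added error is at most $CN^d\exp(-\mu^J)$, which is $O(N^{-s})$ because $\mu^J$ is a positive power of $N$. The bounds on the degree and on $\ell$ change only by constant factors. □

For general $d$ we lose an arbitrarily small amount in the exponent. The proof is in the Appendix.

**Lemma 3.4.** *Let $d<p$ and $0<\kappa<p/d$. There is a design of the form $w(u)=(u,f(u))$ such that, for all $g\in\mathcal H_s$ and $N\ge2$, some real polynomial $P$ satisfies*
$$\sup_I|P\circ w-g|\le CN^{-s},\qquad\deg P+\ell(P)\le CN^{1/\kappa}.$$

### 3.2 Main Results

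**Theorem 3.1.** *Let $d<p$, and consider the covariate processes (1.1) with any known error distribution.*

A. *If $d$ divides $p$, then for every $\sigma\in[1,\infty]$ there is a design $w$ of Gevrey order $\sigma$ with $R_n(w)=O(r_n(\sigma))$. If Condition 2.1 also holds, then*
$$R_n(w)\asymp r_n(\sigma),$$
*and no design of Gevrey order $\sigma$ has a faster rate.*

B. *For every $d<p$ and $0<\kappa<p/d$, there is a design $w$ with $R_n(w)=O((\log n)^{-s\kappa})$. Under Condition 2.1, no design has this property for any $\kappa\ge p/d$.*

*The designs do not depend on $n$, and the estimator (1.3) attains both upper bounds.*

**Proof.** For part A with $\sigma<\infty$, put $q=p/d$ and apply Lemma 3.3 with
$$N=C_1^{-1}\min\{(\log n)^\sigma,\ (\log n/\log\log n)^q\}.$$
For large $n$,
$$\ell(P)+\deg(P)\log\log n\le C(C_1^{-1/\sigma}+C_1^{-1/q})\log n.$$
Thus (1.4) holds when $C_1$ is large, and Proposition 1.1 bounds the risk by $CN^{-s}\le Cr_n(\sigma)$. For $\sigma=\infty$, use the design of order $q$, since $r_n(q)=r_n(\infty)$ for large $n$.

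For part B, apply Lemma 3.4 with $N=C_1^{-1}(\log n/\log\log n)^{\kappa'}$, where $\kappa<\kappa'<p/d$ and $\kappa'$ replaces $\kappa$ in the lemma. All the lower bounds follow from Theorem 2.1. □

The fast rates are not confined to isolated examples. Let $\mathcal G$ be the set of designs $(u,f(u))$ with $f\in C^\infty(I,(0,1)^{p-d})$, with the $C^\infty$ topology. Define the effective factor $\kappa_n(w)$ by
$$R_n(w)=(\log n)^{-s\kappa_n(w)}.$$

**Corollary 3.1.** *Let $d<p$ and assume Condition 2.1. For all $w$ in a dense $G_\delta$ subset of $\mathcal G$,*
$$\liminf_{n\to\infty}\kappa_n(w)=1,\qquad\limsup_{n\to\infty}\kappa_n(w)=p/d .$$

**Proof.** Theorem 2.1 gives $\limsup\kappa_n\le p/d$ throughout $\mathcal G$. A polynomial in $u$ of degree $O(N)$ that is bounded on $I$ has $\ell=O(N)$, by its Chebyshev expansion. Jackson's theorem in the first $d$ coordinates and Proposition 1.1 therefore give $\liminf\kappa_n\ge1$ throughout $\mathcal G$.

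For fixed $n$, $R_n$ is continuous on $\mathcal G$. Indeed, Condition 1.1 does not involve $w$, and estimators of $g$ may be restricted to values in $[-1,1]$. Replacing $w$ by $w'$ shifts each covariate by at most $\sup|w-w'|$. By continuity of translation of the error density in $L_1$, the resulting change in the law of the data tends to zero in total variation, uniformly over Condition 1.1.

Consequently, for each $k\ge3$ the sets
$$\{w:\kappa_n(w)<1+1/k\text{ for some }n\ge k\},\qquad\{w:\kappa_n(w)>p/d-1/k\text{ for some }n\ge k\}$$
are open. The first contains all polynomial graphs, by Theorem 2.1, and is dense.

For the second, take $f$ from Lemma 3.4 with $\kappa>p/d-1/k$. If $\Pi$ is a polynomial map and $\delta\ne0$, the graph of $\Pi+\delta f$ has the same approximation property. One simply replaces $P(x,y)$ by $P(x,(y-\Pi(x))/\delta)$, which multiplies $\deg P+\ell(P)$ by at most a constant. Those graphs of this form that lie in $\mathcal G$ are dense in it, and they belong to the second set by Proposition 1.1. Baire's theorem completes the proof. □

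**Remark 3.1.** For $d=1$ and $\sigma=p$, an episode of the design in Lemma 3.3 is a perturbed orbit of the logistic map, of length $p$. As $L\to\infty$, the design converges in $C^\infty$ to the family of exact orbits, which is analytic. Under normal errors, the exact orbits permit no rate better than $(\log n)^{-s}$, while the perturbed orbits have minimax rate $(\log\log n/\log n)^{sp}$. The constants deteriorate as $L$ grows, and we make no claim about moderate sample sizes.

**Remark 3.2.** The lower bounds concern the episodic processes (1.1) and integrated loss. They are not asserted for every mixing process, for estimation at a single point, or for $\beta\le1$. When $d$ does not divide $p$, we have determined the best exponent over all smooth designs, but not within each Gevrey class.

## Appendix: Proof of Lemma 3.4

We replace the logistic map by an expanding map of the circle, so that a perturbation in one direction of the manifold can carry a frequency from another. Choose an integer $b$ so large that $\Gamma=(7b)^{1/p}$ satisfies $\Gamma\ge7$ and $\Gamma^d\le b^{1/\kappa}$. Put $\lambda=\mu=(5/4)^{1/d}$, and choose $\sigma$ with $b^{1/\sigma}\le5/4$. Let $\delta_j=\exp(-L\lambda^j)$, with $L$ chosen last.

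For $v=(v_0,\dots,v_{d-1})$, set
$$E_j=\exp\big(ib^{\lfloor j/d\rfloor}v_{j\bmod d}\big),\qquad A_j=(\mathrm{Re}\,E_j,\mathrm{Im}\,E_j).$$
Then $E_{j+d}=E_j^b$, and $\|A_j\|\le\exp(\lambda^j)$ in $\mathcal A_\sigma$.

With $T_b$ and $U_{b-1}$ the Chebyshev polynomials, define
$$V(x+iy)=T_b(x)+iyU_{b-1}(x),\qquad\Psi=\Psi_1+i\Psi_2=V(3-|V|^2)/2 .$$
The real polynomials $\Psi_1,\Psi_2$ have degree at most $3b$ in $x$ and at most $3$ in $y$. On the unit circle $\Psi(z)=z^b$, and near it $|\Psi(z)|^2=1+O((|z|-1)^2)$. Hence, for $|E|=1$ and real $\xi,\zeta$,
$$\bar E^b\,\Psi(E(1+\xi+i\zeta))=1+i\big(b\zeta+\rho(E)\xi\big)+\Omega(E,\xi,\zeta).$$
Here $\rho$ is a real polynomial in the real and imaginary parts of $E$. The remainder $\Omega$ is a polynomial in these and in $\xi,\zeta$, and all its terms have degree at least two in $(\xi,\zeta)$.

We seek $z_j=E_j(1+\xi_j+i\zeta_j)$ such that
$$z_{j+d}=\Psi(z_j)+\delta_j^4\,\mathrm{Re}\,z_{j+p}\quad(j\ge0),\qquad|z_j|=1\quad(j<d).\tag{A.1}$$
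With $W_j=\Omega(E_j,\xi_j,\zeta_j)+\delta_j^4\bar E_{j+d}\,\mathrm{Re}\,z_{j+p}$, these equations read
$$\xi_{j+d}=\mathrm{Re}\,W_j,\qquad\zeta_j=b^{-1}\big(\zeta_{j+d}-\rho(E_j)\xi_j-\mathrm{Im}\,W_j\big)\qquad(j\ge0),$$
$$\xi_j=-(\xi_j^2+\zeta_j^2)/2\qquad(j<d).$$
Write $(\xi_j,\zeta_j)=(\delta_j^3\eta_{j,1},\delta_j^2\eta_{j,2})$, and add the real and imaginary parts of the equation $\theta_j=\delta_j^{-1}E_j(\xi_j+i\zeta_j)$.

In the variables $(A,\eta)$, the coefficient sum of $W_j$ is at most $C_b\delta_j^4$, with $C_b$ independent of $L$. Since $\delta_{j+d}=\delta_j^{5/4}$, the equations for $\eta_j$ and $\theta_j$ have coefficient sums at most $C_b'\delta_j^{1/5}$. Their degrees and index ranges are bounded in terms of $b$ and $p$. For large $L$, Lemma 3.1 gives smooth $z_j$ satisfying (A.1), and (3.1) holds with $a_j=(\mathrm{Re}\,z_j,\mathrm{Im}\,z_j)$.

For $j<d$ we have $z_j=e^{iu_j}$, where $u_j=v_j+\arcsin\zeta_j(v)$. For large $L$, the map $v\mapsto u$ is $C^1$-close to the identity. It is then a diffeomorphism of $\mathbb R^d$ that commutes with translations by $2\pi$. Define the design
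$$w(u)=\Big(u,\ \frac{2+\mathrm{Re}\,z_d}4,\dots,\frac{2+\mathrm{Re}\,z_{p-1}}4\Big),\qquad u\in I,$$
where the $z_j$ are evaluated at $v(u)$.

Next define entire functions of $(x_0,\dots,x_{p-1})$, real on $\mathbb R^p$. Start from $\Phi_j=\cos x_j$ and $\tilde\Phi_j=\sin x_j$ for $j<d$, and $\Phi_j=4x_j-2$ for $d\le j<p$. Continue by
$$\tilde\Phi_{j+d}=\Psi_2(\Phi_j,\tilde\Phi_j),\qquad\Phi_{j+p}=\delta_j^{-4}\big(\Phi_{j+d}-\Psi_1(\Phi_j,\tilde\Phi_j)\big).$$
By (A.1), $a_j=(\Phi_j,\tilde\Phi_j)\circ w$.

Let $h_j$ and $\tilde h_j$ be the positive parts of the logarithms of the suprema of $|\Phi_j|$ and $|\tilde\Phi_j|$ on the polydisc of radius $4$ about the origin. Then
$$\tilde h_{j+d}\le C+3bh_j+3\tilde h_j,\qquad h_{j+p}\le C\lambda^j+\max(h_{j+d},\,3bh_j+3\tilde h_j).$$
We have $\Gamma^p=7b$ and $7\le\Gamma^d\le b$. For a large $C_2$, induction therefore gives
$$h_j\le C_2\Gamma^j,\qquad\tilde h_j\le C_2b\,\Gamma^j .$$

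We may assume that $N=b^J$. Let $k\in\mathbb Z^d$ with $|k|_\infty<N$. Expanding the $|k_l|$ in base $b$ writes $e^{ik\cdot v}$ as a product with fewer than $b$ factors $E_j$ or $\bar E_j$ for each $j<dJ$. By (3.1), its real and imaginary parts have the form $F(a(v))$, with
$$\|F\|\le\prod_{j<dJ}(6e^{\lambda^j})^b\le\exp(C\lambda^{dJ}).$$
Apply Lemma 3.2, with $dJ$ in place of $J$ and $H_j=C_2b\Gamma^j$. Substitute $(\Phi_j,\tilde\Phi_j)$ for $t_j$. We obtain an entire function that is bounded by $\exp(C\Gamma^{dJ})$ on the polydisc of radius $4$, and that approximates $F(a(v))$ on the manifold to within $\exp(-\lambda^{dJ})$.

By Cauchy's estimates, its Taylor polynomial of degree $\lceil C_3\Gamma^{dJ}\rceil$, for $C_3$ large, adds an error of at most $\exp(-\lambda^{dJ})$ on $[0,1]^p$. This polynomial satisfies
$$\deg+\ell\le C\Gamma^{dJ}\le CN^{1/\kappa}.$$

Finally, extend $g$ to a $2\pi$-periodic Hölder function of $u$. Then $g(u(v))$ is a periodic function of $v$ with bounded Hölder norm. Apply Jackson's theorem in $v$, and replace each sine and cosine by the polynomial just constructed. The added error is at most $CN^d\exp(-\lambda^{dJ})=O(N^{-s})$, and $\ell$ increases by $O(\log N)$. □

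## References

[1] Bickel, P. J. and Li, B. (2007). Local polynomial regression on unknown manifolds. *IMS Lecture Notes Monogr. Ser.*, **54**, 177-186.

[2] Butucea, C. and Taupin, M.-L. (2008). New M-estimators in semi-parametric regression with errors in variables. *Ann. Inst. H. Poincaré Probab. Statist.*, **44**, 393-421.

[3] Coman, D., Levenberg, N. and Poletsky, E. A. (2005). Quasianalyticity and pluripolarity. *J. Amer. Math. Soc.*, **18**, 239-252.

[4] Diederich, K. and Fornæss, J. E. (1982). A smooth curve in $\mathbb C^2$ which is not a pluripolar set. *Duke Math. J.*, **49**, 931-936.

[5] Eroshkin, O. (2007). Pluripolarity of manifolds. arXiv:0712.0028.

[6] Fan, J. and Masry, E. (1992). Multivariate regression estimation with errors-in-variables: asymptotic normality for mixing processes. *J. Multivariate Anal.*, **43**, 237-271.

[7] Fan, J. and Truong, Y. K. (1993). Nonparametric regression with errors in variables. *Ann. Statist.*, **21**, 1900-1925.

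[8] Genovese, C. R., Perone-Pacifico, M., Verdinelli, I. and Wasserman, L. (2012). Manifold estimation and singular deconvolution under Hausdorff loss. *Ann. Statist.*, **40**, 941-963.

[9] Hall, P. and Heyde, C. C. (1980). *Martingale Limit Theory and Its Application.* Academic Press, New York.

[10] Kpotufe, S. (2011). k-NN regression adapts to local intrinsic dimension. *Adv. Neural Inf. Process. Syst.*, **24**.

[11] Meister, A. (2007). Deconvolving compactly supported densities. *Math. Methods Statist.*, **16**, 63-76.

[12] Timan, A. F. (1963). *Theory of Approximation of Functions of a Real Variable.* Pergamon Press, New York.
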